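\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\enc}[1]{\langle #1\rangle}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\LP}{LP}
\DeclareMathOperator{\depth}{depth}

\title{Under SETH, constant-factor approximation does not lower\\
the exponent of the pooling problem with one pool\\ and a bounded number of inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Boland, Kalinowski and Rigterink reduced the pooling problem with one pool, $n$ outputs
and fixed numbers $m\geqslant2$ of inputs and $q$ of qualities to $O(n^{m-1})$ linear programs. We
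show that $O(n^{m-1}\log n)$ arithmetic operations suffice in total. Our main result is that, under
the Strong Exponential Time Hypothesis (SETH), this exponent is optimal even for approximation: for
all $m\geqslant3$, $\varepsilon>0$ and $\rho\geqslant1$, there is a $q$ for which no algorithm finds
a $\rho$-approximation in time $O(n^{m-1-\varepsilon})$. The proof is a reduction from
satisfiability to hyperplane arrangements that creates an arbitrarily large constant gap and loses
arbitrarily little in the exponent. Under SETH, it also rules out time $O((m+n)^{q-\varepsilon})$
for solving the problem with one pool and a fixed number $q\geqslant2$ of qualities exactly, and
time $O(n^{2-\varepsilon})$ for approximating, within any constant factor, the largest number of
collinear points among $n$ points in the plane.

\paragraph{Keywords} Pooling problem $\cdot$ Fine-grained complexity $\cdot$ Hardness of
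approximation $\cdot$ Hyperplane arrangements
\end{abstract}

\section{Introduction, motivation and problem definition}

In the pooling problem, raw materials are bought at inputs, mixed in pools, and sold at outputs that
accept only blends of sufficient quality. The model goes back to Haverly \cite{Haverly} and is a
standard example of a nonconvex problem in the process industries. It is strongly NP-hard even with
a single pool \cite{AH}.

Boland, Kalinowski and Rigterink \cite{BKR}, and independently Haugland and Hendrix \cite{HH},
proved that the problem with one pool becomes polynomially solvable when the number $m$ of inputs is
bounded. In \cite{BKR}, the bounds of $n$ outputs on $q$ qualities are viewed as $q$ families of $n$
parallel hyperplanes in $\R^{m-1}$, and one linear program is solved for each cell of this
arrangement. For fixed $m$ and $q$ there are $O(n^{m-1})$ cells, which is prohibitive already for a
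moderate number of raw materials. The count of cells is shown in \cite{BKR} to be sharp. This does
not say that an algorithm has to visit the cells, least of all an algorithm that is content with,
say, one percent of the optimal profit.

In this paper, we show that, under the Strong Exponential Time Hypothesis, even such an algorithm
cannot run in time $O(n^{m-1-\varepsilon})$, provided that $m\geqslant3$ and that $q$ is a
sufficiently large constant (Theorem~\ref{thm:pooling}). On the other hand, for fixed $m$ and $q$
all the linear programs together can be solved exactly with $O(n^{m-1}\log n)$ operations
(Theorem~\ref{thm:upper}). The lower bound comes from a gap theorem for families of parallel
hyperplanes (Theorem~\ref{thm:gap}), which also has consequences outside of pooling.

\begin{table}[ht]
\centering
\caption{Notation for the pooling problem with one pool}\label{tab:notation}
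\medskip
\begin{tabular}{ll@{\qquad}ll}
\toprule
\multicolumn{2}{l}{Parameters} & \multicolumn{2}{l}{Variables}\\
\midrule
$c_i$, $C_i$ & unit cost and capacity of input $i\in[m]$ & $x_i$ & flow from input $i$\\
$\pi_j$, $U_j$ & unit price and capacity of output $j\in[n]$ & $y_j$ & flow to output $j$\\
$C$ & capacity of the pool & $p_k$ & quality $k$ in the pool\\
$\lambda_{ik}$ & value of quality $k\in[q]$ at input $i$\\
$\mu_{jk}$ & upper bound on quality $k$ at output $j$\\
\bottomrule
\end{tabular}
\end{table}

We write $[n]=\{1,\dots,n\}$ and use the notation in Table~\ref{tab:notation}. Capacities are finite
and nonnegative. With one pool, arc capacities can be absorbed into vertex capacities, and the
problem reads
\begin{alignat*}{2}
\max_{x,y,p}\quad & \sum_{j}\pi_jy_j-\sum_i c_ix_i\\
\text{s.t.}\quad & \sum_i x_i=\sum_j y_j\leqslant C,\qquad 0\leqslant x_i\leqslant C_i,\qquad
   0\leqslant y_j\leqslant U_j, &\qquad& i\in[m],\ j\in[n],\\
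& \sum_i\lambda_{ik}x_i=p_k\sum_j y_j,\qquad p_ky_j\leqslant\mu_{jk}y_j, && j\in[n],\ k\in[q].
\end{alignat*}
The zero flow is feasible, so the optimal profit is nonnegative. A \emph{$\rho$-approximation} is a
feasible solution whose profit is at least $1/\rho$ times the optimum.

The \emph{Strong Exponential Time Hypothesis} (SETH) \cite{IP} states that for every $\eta>0$ there
is a $w$ such that the satisfiability of formulas in conjunctive normal form with $\nu$ variables
and at most $w$ literals per clause ($w$-SAT) cannot be decided in time $O(2^{(1-\eta)\nu})$. Our
lower bounds are for the word RAM, and they hold for instances whose data are integers with
logarithmically many bits. They apply to randomized algorithms if SETH is assumed for randomized
algorithms.

\section{Known complexity results}

Table~\ref{tab:results} lists the results for one pool. Overviews that include other networks can be
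found in \cite{BKR,Haugland}. For general instances, Dey and Gupte \cite{DG} gave a polynomial time
$n$-approximation, and they showed that a ratio of $n^{1-\varepsilon}$ is impossible unless
NP-complete problems have randomized polynomial time algorithms. Results of this kind do not address
the running time in the polynomially solvable cases.

\begin{table}[ht]
\centering
\caption{The pooling problem with one pool. The lower bounds in the last column assume SETH.}
\label{tab:results}
\medskip\small
\begin{tabular}{lll}
\toprule
Bounded & Known & This paper\\
\midrule
nothing & strongly NP-hard \cite{AH}\\
$n$ & polynomial, see \cite{BKR}\\
$q$ & polynomial \cite{AH} & no exact solution in time $O((m+n)^{q-\varepsilon})$ for $q\geqslant2$\\
$m$ & polynomial \cite{BKR,HH} & no $\rho$-approximation in time $O(n^{m-1-\varepsilon})$\\
 & & \quad for $m\geqslant3$ and any fixed $q\geqslant q_0(m,\varepsilon,\rho)$\\
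$m$ and $q$ & $O(n^{m-1})$ linear programs \cite{BKR} & $O(n^{m-1}\log n)$ operations for $m\geqslant2$\\
\bottomrule
\end{tabular}
\end{table}

The closest lower bounds are in computational geometry. An arrangement of $n$ hyperplanes in $\R^d$
can be constructed in time $O(n^d)$ \cite{EOS}, and many problems are solved by inspecting it. In
the plane, the classical evidence that this is optimal is a reduction from 3SUM, for instance to
finding three collinear points \cite{GO}. The 3SUM conjecture was refuted in 2026 by Alman and
Vassilevska Williams. Fischer \cite{Fischer} then recovered quadratic lower bounds for several
geometric problems from a hypothesis on detecting arithmetic progressions. Munteanu, Omlor and
Phillips \cite{MOP} obtain the exponent $d$ for linear classification from the affine degeneracy
conjecture. These bounds concern exact solutions or small additive errors. Collinear points are also
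the subject of the recent preprint \cite{Collinear}, whose results we have not compared with our
Theorem~\ref{thm:collinear}. What we put forward as new in Theorems~\ref{thm:gap}
and~\ref{thm:collinear} is an arbitrarily large multiplicative gap at the full exponent. We claim no
priority for their special cases about exact computation.

The outline of our reduction follows the distributed PCP framework of Abboud, Rubinstein and
Williams \cite{ARW}, which builds on a protocol of Aaronson and Wigderson \cite{AW} and was extended
to many parties in \cite{KLM}: arithmetize the formula, enumerate a short certificate, and check the
certificate by many tests. Checking low-degree statements through linear queries is the idea behind
fully linear PCPs \cite{BBCGI}. The additional difficulty here is that a family of parallel
hyperplanes sees only \emph{one} linear combination of the $d$ parts of an assignment, and this
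combination may be only slightly longer than a single part. Any constant factor lost in its length
would be lost in the exponent. We overcome this by adding shifted copies of the parts.

\section{One pool and a bounded number of inputs: the upper bound}

In this section, $m\geqslant2$ and $q$ are fixed and $d=m-1$. We start from the approach of
\cite{BKR}. A nonzero flow has a composition $z$, given by $z_i=x_i/(x_1+\dots+x_m)$ for $i\in[d]$.
It lies in the simplex $\Delta=\{z\in\R^d_{\geqslant0}: z_1+\dots+z_d\leqslant1\}$ and determines the
pool qualities and the set of reachable outputs,
\[
p_k(z)=\lambda_{mk}+\sum_{i=1}^d(\lambda_{ik}-\lambda_{mk})z_i,\qquad
J(z)=\{j\in[n]: p_k(z)\leqslant\mu_{jk}\text{ for all }k\in[q]\}.
\]
For $J'\subseteq[n]$, let $\LP(J')$ be the linear program in which the constraints involving $p$ are
replaced by $y_j=0$ for $j\notin J'$ and by
\begin{equation}\label{eq:lp}
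\sum_i\lambda_{ik}x_i\leqslant\Big(\min_{j\in J'}\mu_{jk}\Big)\sum_ix_i,\qquad k\in[q].
\end{equation}
Let $\val(J')$ be its optimal value, with $\val(\emptyset)=0$. A solution of any $\LP(J')$ is
feasible for the pooling problem, and a feasible flow with composition $z$ is feasible for
$\LP(J(z))$. So it is enough to maximize $\val$ over any collection of sets that contains all
$J(z)$.

\begin{lemma}\label{lem:sweep}
With $O(n^d\log n)$ operations we can generate a sequence of $O(n^d)$ insertions and deletions of
single outputs which, starting from the empty set, passes through every set $J(z)$, $z\in\Delta$.
\end{lemma}
\begin{proof}
For $T\subseteq[q]$ and $v\in\R^d$, let $J_T(v)$ consist of the outputs $j$ with $p_k(v)<\mu_{jk}$
for $k\in T$ and $p_k(v)\leqslant\mu_{jk}$ for $k\notin T$. Consider the facet hyperplanes of
$\Delta$ and, for nonconstant $p_k$, the hyperplanes $p_k=\mu_{jk}$. There are $O(n^{d-1})$ lines
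that are intersections of $d-1$ of these hyperplanes. (For $d=1$ the only line is $\R$.)

Let $z\in\Delta$. Among the numbers $\mu_{1k},\dots,\mu_{nk},\pm\infty$, let $\alpha_k<\beta_k$ be
the consecutive values with $\alpha_k<p_k(z)\leqslant\beta_k$. The polytope
$\{v\in\Delta:\alpha_k\leqslant p_k(v)\leqslant\beta_k\text{ for all }k\}$ contains $z$. Hence it has
a vertex $v$, and $v$ lies on one of our lines. For $T=\{k:p_k(v)=\alpha_k\}$, both $J(z)$ and
$J_T(v)$ are equal to $\{j:\mu_{jk}\geqslant\beta_k\text{ for all }k\}$.

For a given line and a given $T$, the points $v$ of the line with $j\in J_T(v)$ form an interval,
which is found in constant time. We sort the endpoints of these $n$ intervals and move along the
line, stopping at each endpoint and in each open interval delimited by them. At the end we empty the
set. Every output is inserted and deleted at most once, and we repeat this for all lines and all $T$.
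\end{proof}

\begin{lemma}\label{lem:update}
After $O(n\log n)$ operations of preprocessing, $\val(J')$ can be recomputed with $O(\log n)$
operations whenever one output is inserted into or deleted from $J'$.
\end{lemma}
\begin{proof}
Place the outputs, in order of nonincreasing price, at the leaves of a balanced binary tree. Each
node stores $\sum U_j$, $\sum\pi_jU_j$ and the $q$ values $\min\mu_{jk}$, taken over the leaves
below it that belong to $J'$. An update changes $O(\log n)$ nodes.

Let $J'\neq\emptyset$. The largest revenue $G(t)$ from sending $t$ units to $J'$ is obtained by
filling these outputs in order. So $G$ is concave, and it can be evaluated by one search in the
tree. The vectors $x$ that satisfy \eqref{eq:lp}, $0\leqslant x_i\leqslant C_i$ and
$\sum_ix_i\leqslant\min\{C,\sum_{j\in J'}U_j\}$ form a nonempty polytope with a description of
constant size. Let $A(t)$ be the least cost of such a vector with $\sum_ix_i=t$. The function $A$ is
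piecewise linear with $O(1)$ pieces, and it is computed in constant time from the vertices of the
polytope.

We have $\val(J')=\max_t\,(G(t)-A(t))$. On a piece of $A$ with slope $\alpha$, the maximum is
attained at the point closest to $\sum\{U_j:j\in J',\ \pi_j>\alpha\}$. This sum is found by one more
search.
\end{proof}

\begin{theorem}\label{thm:upper}
For fixed $m\geqslant2$ and $q$, the pooling problem with one pool, $m$ inputs, $q$ qualities and
$n$ outputs can be solved with $O(n^{m-1}\log n)$ arithmetic operations and comparisons.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:update} along the sequence of Lemma~\ref{lem:sweep} and record the position of
the largest value. A second pass up to this position recovers the set $J'$ and an optimal flow.
\end{proof}

For integer data with $O(\log n)$ bits, all numbers in this algorithm are rationals with $O(\log n)$
bits, so the bound also holds in the model of our lower bounds.

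\section{One pool and a bounded number of inputs: the lower bound}\label{sec:lower}

Let $d\geqslant2$, and from now on number the coordinates of $\R^d$ from $0$. For an integer $g$, put
\[
f_g(z)=z_0+z_1g+\dots+z_{d-1}g^{d-1}.
\]
A \emph{system with $E$ families} is a list $(g_e,S_e)_{e\in[E]}$ of distinct positive integers
$g_e$ and finite sets $S_e$ of integers. Its $e$-th family consists of the parallel hyperplanes
$f_{g_e}(z)=v$ with $v\in S_e$. The number of hyperplanes through a point $z\in\R^d$ is
\[
\depth(z)=|\{e\in[E]:f_{g_e}(z)\in S_e\}|.
\]
We turn a $w$-SAT formula $\Phi$ with $\nu$ variables into polynomially many systems. If $\Phi$ is
satisfiable, one of them has a point of depth $E$. Otherwise, all depths are below a bound $\kappa$
that does not depend on $E$. The construction uses positive integer constants $w$, $h$, $r$, $E$,
and the quantities
\begin{equation}\label{eq:parameters}
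H=2^h,\quad D=2wH,\quad \kappa=d^D,\quad B=(d+1)!\,dH,\quad
b=\Big\lceil\frac{\nu}{drh}\Big\rceil,\quad N=B^{b(r+dE)}.
\end{equation}

\paragraph{The polynomial.} Add dummy variables so that $\Phi$ has $drbh$ variables, and remove
repeated clauses. We group the variables into \emph{digits} of $h$ bits, and the digits into $dr$
\emph{blocks} of $b$ digits. The blocks are indexed by
$\mathcal I=\{0,\dots,d-1\}\times\{0,\dots,r-1\}$. An assignment is then a family
$\xi=(\xi_{(i,s)})_{(i,s)\in\mathcal I}$ of vectors in $\{0,\dots,H-1\}^b$.

By interpolation, each bit of a digit is a rational polynomial of degree less than $H$ in that
digit. For each clause $K$, a product of at most $w$ such polynomials or their complements gives a
polynomial $P_K(\xi)$ which is $1$ on assignments that violate $K$ and $0$ on the other assignments.
Let $P$ be the polynomial
\[
\sum_{\text{digits }\zeta}\ \prod_{a=0}^{H-1}(\zeta-a)^2+\sum_{\text{clauses }K}P_K(\xi)^2,
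\]
multiplied by a positive constant, depending only on $w$ and $h$, that clears the denominators. It
has degree at most $D$ and integer coefficients of absolute value $\nu^{O(1)}$. Since it is a sum of
squares,
\begin{equation}\label{eq:zeros}
\text{the real zeros of $P$ are exactly the satisfying assignments of $\Phi$.}
\end{equation}
Write each monomial of $P$ as a product of digits in some order, with repetitions, and collect the
monomials according to the sequence of blocks to which their factors belong. This gives
\begin{equation}\label{eq:multilinear}
P(\xi)=\sum_{\ell=0}^D\ \sum_{\tau\in\mathcal I^\ell}M_\tau(\xi_{\tau_1},\dots,\xi_{\tau_\ell}),
\end{equation}
where $M_\tau$ is a multilinear form with integer coefficients in $\ell$ vectors of length $b$. For
$\ell=0$ it is a constant. We will also evaluate these forms on vectors of polynomials and of
rational functions.

\paragraph{The certificate.} Let $R=\nu^{O(1)}$ be $H^D$ times the sum of the absolute values of the
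coefficients of $P$. A \emph{table} $\Gamma$ consists of an integer $\Gamma_{\tau\sigma}\in[-R,R]$
for every $\ell\leqslant D$ and all $\tau,\sigma\in\mathcal I^\ell$, subject to
\begin{equation}\label{eq:trace}
\sum_{\ell=0}^D\ \sum_{\tau\in\mathcal I^\ell}\Gamma_{\tau\tau}=0.
\end{equation}
The entry $\Gamma_{\tau\sigma}$ is a guess for $M_\tau(\xi_{\sigma_1},\dots,\xi_{\sigma_\ell})$. Only
the entries with $\sigma=\tau$ occur in \eqref{eq:multilinear}. The others are needed because our
tests see sums of different blocks. A table has a constant number of entries, so there are
$\nu^{O(1)}$ tables.

\paragraph{The tests.} Fix a table $\Gamma$. Let $\mathcal W$ be the set of vectors $W\in\Z[u]^b$
whose entries are polynomials of degree less than $r+dE$ with coefficients in $\{0,\dots,dH-1\}$.
For $e\in[E]$, we say that $W$ \emph{passes test $e$} if, for all $\ell\leqslant D$ and
$\tau\in\mathcal I^\ell$,
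\begin{equation}\label{eq:test}
M_\tau\big(W(u_1),\dots,W(u_\ell)\big)=
\sum_{\sigma=((i_1,s_1),\dots,(i_\ell,s_\ell))\in\mathcal I^\ell}
\Gamma_{\tau\sigma}\prod_{a=1}^\ell u_a^{\,s_a+ei_a}
\end{equation}
holds as an identity of polynomials in independent variables $u_1,\dots,u_\ell$. This can be checked
in time $\nu^{O(1)}$.

\paragraph{The system.} We pack a vector $W=(W^{(1)},\dots,W^{(b)})\in\Z[u]^b$ into an integer by
Kronecker substitution:
\[
\enc W=\sum_{t=1}^bB^{t-1}\,W^{(t)}(B^b).
\]
This map is additive, and $\enc{uW}=B^b\enc W$. Different coefficients of $W$ are multiplied by
different powers of $B$. Looking at the lowest power with a nonzero coefficient, we see that
\begin{equation}\label{eq:nocarry}
\text{if $\enc W=0$ and all coefficients of $W$ have absolute value less than $B$, then $W=0$.}
\end{equation}
In particular, $\mathcal W$ is mapped injectively into $\{0,\dots,N-1\}$. The system
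$\mathcal H(\Gamma)$ is defined by
\[
g_e=B^{be},\qquad S_e=\{\enc W: W\in\mathcal W\text{ passes test }e\},\qquad e\in[E].
\]
It can be constructed in time $N\nu^{O(1)}$ by running through $\mathcal W$.

\begin{lemma}\label{lem:complete}
If $\Phi$ is satisfiable, then there are a table $\Gamma$ and a point $z\in\{0,\dots,N\}^d$ that has
depth $E$ in $\mathcal H(\Gamma)$.
\end{lemma}
\begin{proof}
Let $\xi$ be a satisfying assignment and put
$\Gamma_{\tau\sigma}=M_\tau(\xi_{\sigma_1},\dots,\xi_{\sigma_\ell})$. This is a table by
\eqref{eq:zeros} and \eqref{eq:multilinear}. Define
\[
X_i=\sum_{s=0}^{r-1}\xi_{(i,s)}u^s,\qquad z_i=\enc{X_i},\qquad
W_e=\sum_{i=0}^{d-1}u^{ei}X_i=\sum_{(i,s)\in\mathcal I}\xi_{(i,s)}u^{s+ei}.
\]
Each coefficient of $W_e$ is a sum of at most $d$ digits, so all $X_i$ and $W_e$ belong to
$\mathcal W$. By multilinearity, $W_e$ passes test $e$. Hence $f_{g_e}(z)=\enc{W_e}\in S_e$ for
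every $e$.
\end{proof}

For the converse we have to deal with arbitrary real points, which need not encode anything. The
next lemma shows that the vectors $W$ seen by such a point are nevertheless consistent with each
other.

\begin{lemma}\label{lem:decode}
Let $z\in\R^d$, and let $F\subseteq[E]$ with $|F|\geqslant d$. Suppose that for each $e\in F$ there
is a $W_e\in\mathcal W$ with $f_{g_e}(z)=\enc{W_e}$. Then there are vectors of rational functions
$X_0,\dots,X_{d-1}\in\Q(u)^b$ such that
\begin{equation}\label{eq:decode}
W_e=\sum_{i=0}^{d-1}u^{ei}X_i\qquad\text{for all }e\in F.
\end{equation}
\end{lemma}
\begin{proof}
Choose $F_0\subseteq F$ with $|F_0|=d$. The Vandermonde matrix $(u^{ei})_{e\in F_0,\,0\leqslant i<d}$
is invertible over $\Q(u)$, so the equations \eqref{eq:decode} for $e\in F_0$ define the $X_i$. Let
$e'\in F\setminus F_0$, and consider
\[
V=\det\big(1,\ u^e,\ \dots,\ u^{(d-1)e},\ W_e\big)_{e\in F_0\cup\{e'\}}\in\Z[u]^b,
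\]
where the determinant is taken separately for each of the $b$ coordinates of the last column. It is
a signed sum of $(d+1)!$ terms, each of which is a power of $u$ times some $W_e$. So the
coefficients of $V$ have absolute value less than $(d+1)!\,dH=B$. Moreover,
\[
\enc V=\det\big(1,\ g_e,\ \dots,\ g_e^{d-1},\ f_{g_e}(z)\big)_{e\in F_0\cup\{e'\}}=0,
\]
because the last column is a real linear combination of the others. By \eqref{eq:nocarry}, $V=0$.
Now subtract from the last column in the definition of $V$ the combination of the other columns with
coefficients $X_i$. This shows that $V$ is, up to sign, the nonzero Vandermonde determinant of $F_0$
times $W_{e'}-\sum_iu^{e'i}X_i$. Therefore \eqref{eq:decode} holds for $e'$.
\end{proof}

\begin{lemma}\label{lem:sound}
If, for some table $\Gamma$, a point $z\in\R^d$ has depth at least $\kappa$ in $\mathcal H(\Gamma)$,
then $\Phi$ is satisfiable.
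\end{lemma}
\begin{proof}
Let $F=\{e:f_{g_e}(z)\in S_e\}$. For $e\in F$, let $W_e\in\mathcal W$ be the vector with
$\enc{W_e}=f_{g_e}(z)$. It passes test $e$. Take $X_0,\dots,X_{d-1}$ from Lemma~\ref{lem:decode}.

Fix $\ell\leqslant D$ and $\tau\in\mathcal I^\ell$. For
$\mathbf i=(i_1,\dots,i_\ell)\in\{0,\dots,d-1\}^\ell$, define the rational function
\[
G_{\mathbf i}=M_\tau\big(X_{i_1}(u_1),\dots,X_{i_\ell}(u_\ell)\big)-
\sum_{0\leqslant s_1,\dots,s_\ell<r}\Gamma_{\tau,((i_1,s_1),\dots,(i_\ell,s_\ell))}\,
u_1^{s_1}\cdots u_\ell^{s_\ell}.
\]
It does not depend on $e$. Substituting \eqref{eq:decode} into \eqref{eq:test} and using
multilinearity, we obtain
\begin{equation}\label{eq:expsum}
\sum_{\mathbf i}G_{\mathbf i}\cdot\big(u_1^{i_1}\cdots u_\ell^{i_\ell}\big)^e=0
\qquad\text{for all }e\in F.
\end{equation}
Suppose that some $G_{\mathbf i}$ is not identically zero. Choose positive real values for
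$u_1,\dots,u_\ell$ at which all the $G_{\mathbf i}$ are defined, one of them is nonzero, and the
$d^\ell$ numbers $u_1^{i_1}\cdots u_\ell^{i_\ell}$ are distinct. This is possible, since we only have
to avoid the zeros of finitely many nonzero polynomials. As a function of a real variable $e$, the
left-hand side of \eqref{eq:expsum} is then a nontrivial linear combination of at most $d^\ell$
exponential functions with distinct positive bases. Such a function has at most $d^\ell-1$ real
zeros: divide by one of the exponentials, differentiate, and use Rolle's theorem and induction. This
contradicts $|F|\geqslant\kappa=d^D$. Hence all the $G_{\mathbf i}$ vanish identically.

Expand each $X_i$ as a Laurent series at $u=0$. For $(i,s)\in\mathcal I$, let $\xi_{(i,s)}\in\Q^b$ be
the coefficient of $u^s$ in $X_i$. The first term of $G_{\mathbf i}$ is a sum of products of
functions of separate variables, so it is expanded by multiplying these series. Comparing the
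coefficients of $u_1^{s_1}\cdots u_\ell^{s_\ell}$ in $G_{\mathbf i}=0$ gives
\[
M_\tau(\xi_{\sigma_1},\dots,\xi_{\sigma_\ell})=\Gamma_{\tau\sigma}\qquad
\text{for all }\sigma\in\mathcal I^\ell.
\]
This holds for every $\ell$ and $\tau$, with the same $\xi$. By \eqref{eq:multilinear} and
\eqref{eq:trace} we have $P(\xi)=0$, and by \eqref{eq:zeros}, $\xi$ is a satisfying assignment.
\end{proof}

\begin{remark}
The bound $\kappa$ depends neither on $E$ nor on $r$. Additional tests only add $dE$ positions to
polynomials that already have $r$ coefficients, and we can afford this by increasing $r$. This is
why the gap can be enlarged without affecting the exponent.
\end{remark}

\begin{theorem}\label{thm:gap}
Assume SETH. For every $d\geqslant2$ and $\varepsilon>0$, there is an integer $\kappa\geqslant3$ such
that the following holds for every integer $E\geqslant\kappa$ and every $\theta>0$. Given an integer
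$N$ and a system with $E$ families in which $g_e\leqslant N^\theta$ and $S_e\subseteq\{0,\dots,N\}$,
no algorithm can distinguish in time $O(N^{d-\varepsilon})$ between the cases
\begin{enumerate}
\item[(a)] some point of $\{0,\dots,N\}^d$ has depth $E$, and
\item[(b)] every point of $\R^d$ has depth less than $\kappa$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume $\varepsilon\leqslant1$. By SETH, there is a $w$ such that $w$-SAT cannot be decided in
time $O(2^{(1-\varepsilon/(3d))\nu})$. Choose $\delta>0$ with
$(1-\varepsilon/d)(1+\delta)^2\leqslant1-\varepsilon/(2d)$, and $h$ with
$\log_2((d+1)!\,d)\leqslant\delta h$. Now \eqref{eq:parameters} determines $\kappa$ in terms of $d$
and $\varepsilon$ alone. Given $E$ and $\theta$, choose $r$ with $dE\leqslant\delta r$ and
$E\leqslant\theta r$. Then $g_e\leqslant B^{bE}\leqslant N^\theta$, and
\[
\log_2N=b(r+dE)\log_2B\leqslant(1+\delta)^2\,brh\leqslant(1+\delta)^2\,\frac\nu d+O(1).
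\]
Suppose that there is an algorithm as in the statement. Run it on $\mathcal H(\Gamma)$ for every
table $\Gamma$, stopping it when its time bound is exceeded, and accept $\Phi$ if it reports case (a)
at least once. If $\Phi$ is satisfiable, then one of the systems is in case (a) by
Lemma~\ref{lem:complete}. Otherwise, all of them are in case (b) by Lemma~\ref{lem:sound}. So we have
decided $w$-SAT in time
\[
\nu^{O(1)}\big(N+N^{d-\varepsilon}\big)\leqslant\nu^{O(1)}\,2^{(1-\varepsilon/(2d))\nu},
\]
contrary to the choice of $w$.
\end{proof}

\begin{theorem}\label{thm:pooling}
Assume SETH. For every $m\geqslant3$ and $\varepsilon>0$, there is a $\gamma>0$ such that, for every
fixed $q\geqslant1/\gamma$, no algorithm finds a $\gamma q$-approximation for the pooling problem
with one pool, $m$ inputs, $q$ qualities and $n$ outputs in time $O(n^{m-1-\varepsilon})$. In
particular, every constant ratio $\rho\geqslant1$ is ruled out once $q\geqslant\rho/\gamma$. This
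holds even if all costs are $0$, all prices are $0$ or $1$, and all outputs have capacity $1$.
\end{theorem}
\begin{proof}
Take $\kappa$ from Theorem~\ref{thm:gap} with $d=m-1$. Let $\gamma=1/(3\kappa)$,
$E=\lfloor q/2\rfloor$ and $\theta=1$. Then $E\geqslant q/3\geqslant\kappa$. Given a system as in
that theorem, we build an instance with $2E$ qualities. If $q$ is odd, we add a quality that is zero
everywhere.

Let $a_1,\dots,a_m\in\R^d$ be the origin and the $d$ unit vectors multiplied by $dN$. Their convex
hull contains $[0,N]^d$. With $\Lambda=dN\max_eg_e^{d-1}$, input $i$ has the quality values
\[
\lambda_{ie}=f_{g_e}(a_i),\qquad\lambda_{i,E+e}=\Lambda-f_{g_e}(a_i),\qquad e\in[E],
\]
all of which lie in $[0,\Lambda]$. The inputs have cost $0$, and the inputs and the pool have
capacity $E$. There is an output $(e,v)$ of capacity $1$ for each $e\in[E]$ and
$v\in\{0,\dots,N\}$. Its price is $1$ if $v\in S_e$ and $0$ otherwise. Its bounds are $v$ for quality
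$e$, $\Lambda-v$ for quality $E+e$, and $\Lambda$ for all other qualities. Thus $n=E(N+1)$, and all
data are integers with $O(\log n)$ bits.

For a nonzero flow, put $z=\sum_ix_ia_i/\sum_ix_i$. The pool has the qualities $p_e=f_{g_e}(z)$ and
$p_{E+e}=\Lambda-f_{g_e}(z)$, so output $(e,v)$ accepts the blend if and only if $f_{g_e}(z)=v$. The
profit is therefore at most $\depth(z)$, which is less than $\kappa$ in case (b). In case (a), we mix
$E$ units in the proportions that give the point $z$ of depth $E$, and send one unit to each output
$(e,f_{g_e}(z))$. This yields profit $E$, so a $\gamma q$-approximation has profit at least
$E/(\gamma q)\geqslant\kappa$. It would distinguish the two cases in time $O(N^{d-\varepsilon})$.
\end{proof}

\begin{remark}\label{rem:split}
A ratio that is a fixed power of $n$ does lower the exponent for $m\geqslant3$. For an integer
$\rho\leqslant n$, divide the outputs into $\rho$ groups of size at most $\lceil n/\rho\rceil$. An
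optimal flow is a sum of $\rho$ feasible flows with the same pool qualities, each serving one group.
Applying Theorem~\ref{thm:upper} to each group and keeping the best result gives a
$\rho$-approximation with $O(n^{m-1}\rho^{2-m}\log n)$ operations.
\end{remark}

\section{One pool and a bounded number of qualities}

If $q$ is fixed and $m$ is arbitrary, then a reachable set is determined by the position of each
$p_k$ among the numbers $\mu_{1k},\dots,\mu_{nk}$. Hence $O(n^q)$ linear programs suffice, and the
problem is polynomially solvable \cite{AH}. To obtain a lower bound for exact algorithms in this
case, we encode the families of hyperplanes in the costs of the inputs.

\begin{theorem}\label{thm:qualities}
Assume SETH. For every $q\geqslant2$ and $\varepsilon>0$, the pooling problem with one pool, $q$
qualities, $m$ inputs and $n$ outputs cannot be solved exactly in time $O((m+n)^{q-\varepsilon})$.
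\end{theorem}
\begin{proof}
We may assume $\varepsilon\leqslant1/2$. Apply Theorem~\ref{thm:gap} with $d=q$, with $\varepsilon/2$
in place of $\varepsilon$, and with $E=\kappa$ and $\theta=\varepsilon/(2d^2)$. After adding $1$ to
$N$ and to all elements of the sets $S_e$, it is enough to decide whether some $z\in\{0,\dots,N\}^d$
with $z_0\geqslant1$ has depth $E$.

Let $a_e=(1,g_e,\dots,g_e^{d-1})$, and let $\mathcal A$ consist of the $2^dE$ vectors obtained from
the $a_e$ by changing the signs of any coordinates. Write $t^+=\max\{t,0\}$. Let $\omega_k$ be half
the sum of the squared $k$-th coordinates of the vectors in $\mathcal A$, and put
$\Omega(z)=\sum_k\omega_kz_k^2$. By the symmetry of $\mathcal A$,
\begin{equation}\label{eq:frame}
\sum_{a\in\mathcal A}(a\cdot z)^+\,a=(\omega_kz_k)_{0\leqslant k<d},\qquad
\sum_{a\in\mathcal A}\big((a\cdot z)^+\big)^2=\Omega(z).
\end{equation}
Put $\Lambda=dN\max_eg_e^{d-1}$ and $\beta=2N^2\sum_k\omega_k$, and give the pool the capacity
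$C=|\mathcal A|\Lambda+dN$. Let $T_a=\{0\}\cup S_e$ if $a=a_e$, and $T_a=\{0,\dots,\Lambda\}$ for all
other $a\in\mathcal A$. The qualities are numbered $0,\dots,d-1$. (Their values can be made
nonnegative afterwards by adding a constant.)
\begin{itemize}
\item For each $a\in\mathcal A$ and each pair $v<v'$ of consecutive elements of $T_a$, there is an
input with quality vector $-a$, capacity $v'-v$ and unit cost $v+v'$. One more input has quality
vector $0$, capacity $C$ and cost $0$.
\item For $0\leqslant k<d$ and $s\in[N]$, there is an output $(k,s)$ with capacity $1$, bound
$-\omega_ks/C$ on quality $k$, and price $\beta+\omega_k(2s-1)$. The price of $(0,1)$ is raised by
$1$. One more output has capacity $C$ and price $\beta$. All bounds not mentioned are $\Lambda$, and
hence redundant.
\end{itemize}
The least cost of buying $t_a$ units from the inputs of $a$ is the linear interpolation of $t_a^2$
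between the points of $T_a$. So the cost is at least $t_a^2$, and equality is possible if and only if
$t_a\in T_a$. We claim that the profit $\beta C+1$ can be reached if and only if the required point
$z$ exists.

Given $z$, buy $t_a=(a\cdot z)^+\in T_a$ units for each $a$, and fill the pool from the free input.
By \eqref{eq:frame}, the cost is $\Omega(z)$ and $p_k=-\omega_kz_k/C$. Send one unit to each $(k,s)$
with $s\leqslant z_k$, and the rest to the last output. The revenue is $\beta C+\Omega(z)+1$.

Conversely, consider a feasible flow of total amount $t>0$. Let $z_k$ be the largest $s$ for which
$(k,s)$ receives flow, or $0$ if there is none. Let $\chi=1$ if $z_0\geqslant1$, and $\chi=0$
otherwise. The revenue is at most $\beta t+\Omega(z)+\chi$. Multiplying the quality constraint of
$(k,z_k)$ by $z_k$ and summing over $k$ gives $\sum_at_a(a\cdot z)\geqslant(t/C)\,\Omega(z)$. With
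$\Sigma=\sum_a(t_a-(a\cdot z)^+)^2$ and \eqref{eq:frame}, the cost is therefore at least
\[
\sum_at_a^2=\Sigma+2\sum_at_a(a\cdot z)^+-\Omega(z)\geqslant\Sigma+(2t/C-1)\,\Omega(z).
\]
As $2\Omega(z)\leqslant\beta C$, the profit is at most
$\beta t+2(1-t/C)\,\Omega(z)+\chi-\Sigma\leqslant\beta C+\chi-\Sigma$. A profit of at least
$\beta C+1$ thus forces $z_0\geqslant1$ and $t_a=(a\cdot z)^+\in T_a$ for all $a$. Since
$a_e\cdot z\geqslant1$, this means that $f_{g_e}(z)\in S_e$ for all $e$, and the claim follows.

Finally, $m+n=O(N^{1+\theta d})$ and $(1+\theta d)(d-\varepsilon)\leqslant d-\varepsilon/2$.
\end{proof}

\section{Linear equations and collinear points}

Theorem~\ref{thm:gap} can be read directly as a statement about fitting data with outliers. Under
SETH and for fixed $d\geqslant2$, no algorithm with running time $O(n^{d-\varepsilon})$ approximates
within a constant factor the largest number of simultaneously satisfiable equations among $n$ linear
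equations in $d$ real unknowns. The same holds for the largest number of $n$ given points, here the
points $(g_e,v)$ with $v\in S_e$, on the graph of a polynomial of degree less than $d$.

For $d=2$, this is a statement about nonvertical lines. To allow all lines, we have to destroy the
vertical ones. We do this with the sphere argument of Behrend \cite{Behrend}, in the form used by
Solymosi and Stojakovi\'c \cite{SS} to construct point sets without long lines.

\begin{theorem}\label{thm:collinear}
Assume SETH. For every $\varepsilon>0$, there is a $\kappa$ such that, for every $E\geqslant\kappa$,
no algorithm can distinguish in time $O(n^{2-\varepsilon})$ between sets of at most $n$ points in the
plane that contain $E$ collinear points and such sets that do not contain $\kappa$ collinear points.
\end{theorem}
\begin{proof}
We may assume $\varepsilon\leqslant1/2$. Let $\ell=\lceil24/\varepsilon\rceil$. Apply
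Theorem~\ref{thm:gap} with $d=2$, with $\varepsilon/2$ in place of $\varepsilon$, and with
$\theta=\varepsilon/(8\ell)$. Put $Q=\lfloor N^{1/\ell}\rfloor+1$ and $L=2Q\max_eg_e$. For
$v\in\R^\ell$, let $\varphi(v)=\sum_{i=1}^\ell v_iQ^{i-1}$. For each triple of integers
$0\leqslant\alpha_0,\alpha_1,\alpha_2\leqslant\ell Q^2$, form the set
\[
\mathcal P=\big\{(g_e,v):\ e\in[E],\ v\in\{0,\dots,L\}^\ell,\ \varphi(v)\in S_e,\
v\cdot v=\alpha_0+2\alpha_1g_e+\alpha_2g_e^2\big\}\subseteq\Z^{1+\ell}.
\]
In case (a), write the point of depth $E$ as $(\varphi(a),\varphi(a'))$ with
$a,a'\in\{0,\dots,Q-1\}^\ell$. For the triple $(a\cdot a,\,a\cdot a',\,a'\cdot a')$, the set
$\mathcal P$ contains the $E$ collinear points $(g_e,a+g_ea')$.

In case (b), consider any triple and any line. If the first coordinate is constant on the line, then
its points in $\mathcal P$ lie on a sphere, so there are at most $2<\kappa$ of them. Otherwise the
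line has the form $\{(g,a+ga'):g\in\R\}$ with $a,a'\in\R^\ell$, and it contains at most
$\depth(\varphi(a),\varphi(a'))<\kappa$ points of $\mathcal P$.

With $Z=2L^2+1$, we map $\mathcal P$ to the plane by
\[
(v_0,\dots,v_\ell)\mapsto\Big(\sum_{i=0}^\ell v_iZ^i,\ \sum_{i=0}^\ell v_iZ^{(\ell+1)i}\Big).
\]
This linear map is injective on $\mathcal P$. If $v$ and $v'$ are differences of points of
$\mathcal P$, then the determinant of their images is
$\sum_{i,j}(v_iv'_j-v'_iv_j)Z^{i+(\ell+1)j}$. The exponents are distinct and the coefficients have
absolute value less than $Z$. So the determinant vanishes only if $v$ and $v'$ are linearly
dependent, and the map creates no new collinear triples.

There are $O(N^{6/\ell})$ triples. Each gives at most $n=E(L+1)^\ell=O(N^{1+\varepsilon/8})$ points
with coordinates of $O(\log n)$ bits. An algorithm as in the statement would therefore distinguish
(a) from (b) in time $O(N^{6/\ell+(1+\varepsilon/8)(2-\varepsilon)})=O(N^{2-\varepsilon/2})$.
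\end{proof}

\section{Remaining open problems}

Our results leave the following questions about the pooling problem with one pool:
\begin{enumerate}
\item The number of qualities in Theorem~\ref{thm:pooling} is a very large constant that depends on
$\varepsilon$. What is the optimal exponent for a given small pair $(m,q)$?
\item Theorem~\ref{thm:pooling} covers constant ratios, and Remark~\ref{rem:split} shows that
polynomial ratios lower the exponent. Does the lower bound hold for every ratio $n^{o(1)}$ if
$n^{o(1)}$ qualities are allowed?
\item For fixed $q$ and arbitrary $m$, can the problem be solved in time $(m+n)^{q+o(1)}$? Does
Theorem~\ref{thm:qualities} extend to approximation within some constant factor?
\end{enumerate}

\end{document}
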